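\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\title{Excess Reward on a Sealed Audit\\ is a Change in Generalization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathsf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\hE}{\widehat{\mathcal E}_n}

\begin{document}
\maketitle

\begin{abstract}
Mittal and Gupta showed that an agent paid the signed decrease of its loss on a fixed audit panel earns at most its true improvement plus $2\Delta_n$, where $\Delta_n$ is the largest discrepancy between panel and population loss over the model class. We prove this theorem in full from one invariant. If $\Gamma_T$ is cumulative reward minus true improvement, and $g$ is panel loss minus population loss, then
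\[
 \Gamma_T+g(\theta_T)\quad\text{does not depend on }T.
\]
The proof needs no preliminary lemma, and both the exact-audit and the finite-audit theorem follow by substitution. The invariant also gives the optimal budget for each panel, which is the oscillation of $g$.

The simplification is small. The original proof is already a few lines long, and ours reorganizes the same cancellation. We show that this cancellation cannot be replaced by any weaker estimate of the total reward.
\end{abstract}

\section{Introduction}

Schmidhuber proposed rewarding an agent for improvements in its predictive model \cite{schmidhuber2010}. Mittal and Gupta \cite{mittal2026} asked how far such a reward can overstate what has been learned, when improvement is measured with its sign against a fixed audit. Their Theorem~1 says that an exact audit never overstates it. Their Theorem~2, the main result, says that a finite panel overstates it by at most twice the uniform deviation, however long the agent runs.

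Their argument has two stages. The first is a telescoping theorem. The second applies that theorem separately to the panel loss and to the population loss, and combines the two identities with an inequality at each endpoint.

We compare the two losses before summing. Whatever the panel overpays in one step is exactly the amount by which panel loss falls relative to population loss in that step. This observation is the whole proof.

\paragraph{Contributions.}
First, we obtain Theorems~1 and~2 of \cite{mittal2026} together from one invariant, with the same constants and no added hypothesis (Theorem~\ref{thm:main}). Second, we read off the optimal budget, and a finite-class bound that is about half the original one when the class is large and the initial model is fixed (Corollaries~\ref{cor:optimal} and~\ref{cor:finite}). Third, we identify the part of the argument that cannot be removed (Proposition~\ref{prop:stop}). The proof of the main theorem uses nothing that comes after it.

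\section{Related work}

\paragraph{Sealed audits.}
The closest work is \cite{mittal2026}. The setting, the notion of a false-positive budget, and the statements we reprove are all theirs. We know of no other proof of their theorem as such, but its ingredients are older.

\paragraph{Potential-based rewards.}
The cancellation of potential differences along a trajectory underlies the reward shaping of Ng, Harada and Russell \cite{ng1999}. Lidayan, Dennis and Russell \cite{lidayan2025} apply it to intrinsic motivation, and suggest a potential based on a model's accuracy on a fixed set of transitions. Metoyer \cite{metoyer2026} uses it to bound the return from signed drive reduction. Li et al.\ \cite{li2026} measure a reward error by how well a shaping term approximates it. In this language, our invariant says that the error in the audit reward is itself a shaping term.

\paragraph{Uniform deviation.}
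Paying the uniform deviation once for each of two models is the standard analysis of empirical risk minimization, which goes back to Vapnik and Chervonenkis; see \cite[Lemma~8.2]{devroye1996}. It is also standard there that a model fixed in advance needs no union bound. Corollary~\ref{cor:finite}(ii) transfers that remark to audits.

\section{Setup: reward excess and generalization gap}

Let $\Theta$ be a set of models and let $\E,\hE:\Theta\to\R$ be any two functions. In the application they are the population and panel losses
\[
 \E(\theta)=\mathbb E_{z\sim\Q}\,\ell(\theta,z),\qquad
 \hE(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,z_i).
\]
A trajectory is any sequence $\theta_0,\theta_1,\ldots$ in $\Theta$. It may depend on the panel in any way.

\begin{definition}[Rewards and excess]
The true reward, the panel reward, and the excess after $T$ steps are
\[
 r_t=\E(\theta_{t-1})-\E(\theta_t),\qquad
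 \hat r_t=\hE(\theta_{t-1})-\hE(\theta_t),\qquad
 \Gamma_T=\sum_{t=1}^T\hat r_t-\E(\theta_0)+\E(\theta_T).
\]
A false-positive budget for a nonempty class $\F\subseteq\Theta$ is an upper bound on $\Gamma_T$ valid for all $T$ and all trajectories in $\F$.
\end{definition}

\begin{definition}[Gap]
The generalization gap is $g=\hE-\E$. The uniform deviation is $\Delta_n(\F)=\sup_{\F}|g|$.
\end{definition}

\section{Theorems}

\subsection{Exact and finite audits: one invariant}

Parts (a) and (b) below are Theorems~1 and~2 of \cite{mittal2026}.

\begin{theorem}[Goodhart resistance]
\label{thm:main}
For every trajectory and every $T\ge0$,
\begin{equation}
 \Gamma_T=g(\theta_0)-g(\theta_T).
 \label{eq:main}
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\sum_{t=1}^T r_t=\E(\theta_0)-\E(\theta_T)$, which is at most $\E(\theta_0)-E_{\min}$ whenever $\E(\theta_T)\ge E_{\min}$.
\item[(b)] If $\theta_0,\ldots,\theta_T\in\F$ and $\Delta_n(\F)\le\Delta$, then $\Gamma_T\le2\Delta$; that is,
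\[
 \sum_{t=1}^T\hat r_t\;\le\;\E(\theta_0)-\E(\theta_T)+2\Delta\;=\;\sum_{t=1}^T r_t+2\Delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By the definitions,
\[
 \Gamma_t-\Gamma_{t-1}=\hat r_t-r_t=g(\theta_{t-1})-g(\theta_t),
\]
so $\Gamma_t+g(\theta_t)$ keeps its initial value $g(\theta_0)$, which is \eqref{eq:main}. Taking $\hE=\E$ in \eqref{eq:main} gives (a), and inserting $|g|\le\Delta$ gives (b).
\end{proof}

\subsection{Optimal budgets: the oscillation of the gap}

Since \eqref{eq:main} is an equality, it determines the best possible budget.

\begin{corollary}[Optimal budget]
\label{cor:optimal}
The least false-positive budget for $\F$ is $\sup_{\F}g-\inf_{\F}g$, which may be infinite.
\end{corollary}

\begin{proof}
Take the supremum in \eqref{eq:main}. Every ordered pair of models in $\F$ is a one-step trajectory.
\end{proof}

This oscillation is at most $2\Delta_n(\F)$ and can be much smaller. A panel that misjudges all models by the same amount has budget zero.

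For a random panel we use Hoeffding's inequality \cite{hoeffding1963}, which Appendix~\ref{app} proves for completeness. Suppose that $\ell\in[0,R]$ with $R>0$, and that $z_1,\ldots,z_n$ are independent draws from $\Q$. Then for each fixed $\theta$, each choice of sign, and each $x>1$,
\begin{equation}
 \Pr\big(\pm g(\theta)>\epsilon(x)\big)\le\frac1x,
 \qquad\text{where }\ \epsilon(x)=R\sqrt{\frac{\log x}{2n}}.
 \label{eq:hoeffding}
\end{equation}

\begin{corollary}[Finite classes]
\label{cor:finite}
In this setting, let $\F$ be a class of $N$ models fixed before the panel is drawn, and let $0<\delta<1$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] $\Delta_n(\F)\le\epsilon(2N/\delta)$, and $\Gamma_T\le2\epsilon(2N/\delta)$ for all $T$ and all trajectories in $\F$.
\item[(ii)] If $\theta_0\in\F$ is also fixed in advance, then $\Gamma_T\le\epsilon(2/\delta)+\epsilon(2N/\delta)$ for all $T$ and all trajectories in $\F$ starting at $\theta_0$.
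\end{enumerate}
\end{corollary}

\begin{proof}
For (i), exclude the $2N$ events $\pm g(\theta)>\epsilon(2N/\delta)$ with $\theta\in\F$. For (ii), exclude the event $g(\theta_0)>\epsilon(2/\delta)$ and the $N$ events $-g(\theta)>\epsilon(2N/\delta)$. By \eqref{eq:hoeffding}, the excluded events have total probability at most $\delta$ in each case. Outside them, \eqref{eq:main} gives the bound.
\end{proof}

Part (i) is Corollary~1 of \cite{mittal2026}. For fixed $\delta$, the ratio of the bound in (ii) to the bound in (i) tends to $1/2$ as $N\to\infty$.

\subsection{Entropy floor: a special case}

Theorem~3 of \cite{mittal2026} assumes that the log-loss risk $\E_S$ of an audit component is at least its conditional entropy $H$, and bounds the cumulative progress on that component by $\E_S(\theta_0)-H$. As in their derivation, this is the exact-audit bound, here Theorem~\ref{thm:main}(a), with $\E=\E_S$ and $E_{\min}=H$.

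\section{Where the simplification stops}

One might hope that the allowance $2\Delta$ leaves room for a cruder argument. The next two observations show that it leaves none.

\paragraph{The factor two is attained.}
Let $\Q$ be uniform on $\{0,1\}$, let $\F=\{0,1\}$, and let $\ell(\theta,z)=\mathbf 1\{\theta\ne z\}$. Suppose that a fraction $\frac12+\Delta$ of the panel equals $1$, with $\Delta\ge0$. Then $g(0)=\Delta$ and $g(1)=-\Delta$. Thus $\Delta_n(\F)=\Delta$, and the step from model $0$ to model $1$ has excess $2\Delta$.

\paragraph{The conclusion implies the cancellation.}
Let $W$ be the total payment made by any rule that sees the trajectory and the panel loss, but not the population loss.

\begin{proposition}[The endpoint bound is necessary]
\label{prop:stop}
Fix $\hE$, distinct models $\theta_0,\theta_T\in\F$, and numbers $\Delta\ge0$ and $W$. The inequality $W\le\E(\theta_0)-\E(\theta_T)+2\Delta$ holds for every function $\E$ with $\sup_\F|\hE-\E|\le\Delta$ if and only if
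\[
 W\le\hE(\theta_0)-\hE(\theta_T).
\]
\end{proposition}

\begin{proof}
We have
\[
 \E(\theta_0)-\E(\theta_T)+2\Delta
 =\hE(\theta_0)-\hE(\theta_T)+\big[2\Delta-g(\theta_0)+g(\theta_T)\big].
\]
The bracket is nonnegative for every admissible $\E$. It vanishes when $g$ equals $\Delta$ at $\theta_0$, equals $-\Delta$ at $\theta_T$, and is zero elsewhere.
\end{proof}

Take $W=\sum_t\hat r_t$. For any value of $\Delta$, a proof of Theorem~\ref{thm:main}(b) for arbitrary losses therefore also proves $\sum_t\hat r_t\le\hE(\theta_0)-\hE(\theta_T)$ between distinct endpoints, with no error term.

\section{Discussion}

\paragraph{Comparison with the original proof.}
In \cite{mittal2026} the exact-audit theorem is a prerequisite of the finite-audit theorem, and the last step combines two identities with two inequalities. Here the exact audit is the case $g=0$, and the last step bounds the difference of two numbers in $[-\Delta,\Delta]$. Some things are unchanged. Passing from one step to $T$ steps is still an induction, the deviation bound is still used at both endpoints, and the equality displayed in (b) still comes from (a).

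\paragraph{Excess reward as a measure of overfitting.}
Equation \eqref{eq:main} assumes nothing about the capacity of the class, so it remains informative when $\Delta_n$ is large. An attack on a reused panel gains excess reward $x$ exactly when it lowers $g$ by $x$.

\section{Limitations}

We have not found a proof by a different mechanism. Our invariant is the telescoping of $\hE-\E$, and a reader who compares proofs by their ideas may fairly regard the two arguments as the same. What we claim is a more economical arrangement with a sharper conclusion. Proposition~\ref{prop:stop} explains why we expect little further saving, but it is not a lower bound on the length of proofs. Corollary~\ref{cor:optimal} allows all trajectories in $\F$, and a particular learning algorithm may have a smaller budget.

\section{Conclusion}

On a fixed audit, reward excess plus generalization gap is constant along every trajectory. The zero budget for exact audits, the $2\Delta_n$ budget for finite panels, and the optimal budget for a given panel can each be read from this fact.

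\section*{Ethics statement}

These results compare two measurements of one loss. They do not show that an agent which lowers that loss is safe.

\section*{Reproducibility statement}

All proofs are in the text. We ran no experiments, and our proofs have not been machine-checked.

\appendix

\section{Concentration details}
\label{app}

Only Corollary~\ref{cor:finite} uses \eqref{eq:hoeffding}. The proof below avoids the usual second-derivative computation by combining two known devices. One is the quadratic proof of the P\'olya--Szeg\H{o} and Kantorovich inequalities \cite{diaz1963}. The other is repeated halving of the argument of a moment generating function, as in Aida and Stroock \cite{aida1994}. We make no priority claim for the combination.

\begin{proposition}[Hoeffding's lemma]
If $X\in[-1,1]$ has mean $m$, then $M(\lambda):=\mathbb E\,e^{\lambda X}\le e^{\lambda m+\lambda^2/2}$ for every $\lambda>0$.
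\end{proposition}

\begin{proof}
Put $c=\cosh\lambda$. Comparing power series gives $c\le e^{\lambda^2/2}$, since $(2k)!\ge2^kk!$. Take expectations in $(e^\lambda-e^{\lambda X})(e^{\lambda X}-e^{-\lambda})\ge0$ and use $2y-1\le y^2$ to get
\[
 M(2\lambda)\le2cM(\lambda)-1\le c^2M(\lambda)^2\le e^{\lambda^2}M(\lambda)^2 .
\]
Hence $h(\lambda)=\lambda^{-1}\log M(\lambda)-\lambda/2$ satisfies $h(2\lambda)\le h(\lambda)$ for all $\lambda>0$. Since $X$ is bounded, $M(s)=1+ms+O(s^2)$ as $s\to0$. Therefore $h(\lambda)\le\lim_{k\to\infty}h(2^{-k}\lambda)=m$, which is the claim.
\end{proof}

To deduce \eqref{eq:hoeffding}, set $X_i=\pm(2\ell(\theta,z_i)/R-1)$. These variables are independent, lie in $[-1,1]$, and have a common mean $m$, and $\frac1n\sum_i(X_i-m)=\pm2g(\theta)/R$. For $u>0$, Markov's inequality and the proposition with $\lambda=u$ give
\[
 \Pr\Big(\sum_{i=1}^n(X_i-m)>nu\Big)\le e^{-nu^2}\big(e^{-um}M(u)\big)^n\le e^{-nu^2/2}.
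\]
With $u=2\epsilon(x)/R$, the right-hand side equals $1/x$.

\end{document}
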